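# Sharp almost complete rates for functional local linear regression under quasi-association with polynomially decaying covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study local linear regression along a functional index for quasi-associated observations. The dependence coefficient is assumed to decay only like $r^{-a}$, and the response has a moment of order $\nu>2$. For every $2<p<p^*=2+a(\nu-2)/(a+\nu-1)$, we prove the almost complete error bound
$$h^2+\sqrt{\frac{\log n}{nG(h)}}+\frac{n^{2/p}}{nG(h)},$$
where $G$ is the small-ball function. The bound is uniform in the evaluation point and in the bandwidth, and it yields a $k$-nearest neighbor ($k$NN) bound that is uniform in $k$. For an index with a bounded density, it holds whenever $a\ge3$. Counterexamples show that neither $p^*$ nor the threshold $3$ can be improved. In particular, the estimator attains the optimal uniform rate $(\log n/n)^{2/5}$ when $a>3$ and $(a-3)(\nu-5)>12$, and this region is exact up to its boundary.

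**Keywords:** functional data; local linear estimation; quasi-association; almost complete convergence; polynomial decay; $k$NN method

**Mathematics Subject Classification:** 62G08, 62G20, 60F15

## 1. Introduction

Local linear smoothing has a second-order bias, including at the boundary of the design [1]. For functional covariates, its stochastic error is measured through small-ball probabilities [2]. With a scalar index and a twice differentiable regression function, the best uniform rate for independent data is $(\log n/n)^{2/5}$ [3]. For such data, bounds that are uniform in the bandwidth are also known [4].

Under strong mixing, Hansen [5] obtained optimal uniform rates with polynomial mixing coefficients, and Matsuoka and Torrent [6] treated the functional local linear estimator. Bouka [7] proved bounds in probability for functional $k$NN regression under polynomial dependence, with sub-Gaussian errors independent of the covariates.

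Quasi-association [8, 9] is a different kind of hypothesis. It controls only covariances of Lipschitz functions, and a kernel weight has a Lipschitz constant of order $1/h$. Masry [10] studied local polynomial fitting under association. Bouzebda, Laksaci and Mohammedi [11] gave almost complete rates for the local constant single-index estimator under quasi-association. For related Lipschitz dependence coefficients, Doukhan and Lang [12, Proposition 14] obtained the optimal uniform rate in mean under stretched exponential decay. With polynomial decay, the uniform rates of Ragache and Wintenberger [13] for density estimators lose a power of $n$.

Our starting point is the paper of Bouabsa and Aljeddani [14]. They assume exponential decay and fix a point, a bandwidth sequence and a blocking exponent $\gamma\in(0,1)$. Their main theorem states the rate
$$h_n^2+\sqrt{\frac{\log n}{n^{1-\gamma}G(h_n)}}.\tag{1.1}$$
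Under the usual local moment bounds, we remove the factor $n^\gamma$, allow polynomial decay, and make the result uniform in the point and in the smoothing parameter. The cost of dependence and heavy tails is one additional term, whose exponent we determine exactly. Such a term is unavoidable: (1.1) can fail under the hypotheses of [14], even for independent data (Remark 5.2).

Several of our tools are classical. We compare blocks with independent copies by Newman's characteristic function argument [15, 8]. We balance the truncation level against the block length as in Rio's Fuk–Nagaev inequality [16]. The number $p^*$ is already the critical order in the Rosenthal-type inequality of Shao and Yu [17] for a Lipschitz function of an associated sequence, but the remainder there grows with the Lipschitz constant. The new point is that neither the constant $1/h$ nor the uniformity affects the exponent. We prove this by induction on the window width: a bound in a wide window permits longer blocks in a narrower one, and the longer blocks compensate for the larger Lipschitz constant.

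Section 2 gives the framework. Sections 3 and 4 treat the kernel and $k$NN estimators, and Section 5 proves sharpness. Section 6 discusses the scope of the results.

## 2. Notation and assumptions

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix a unit vector $\theta$ and a compact set $\mathcal Z\subset\mathbb R$. For $x\in\mathcal H$, put
$$Z_i=\langle\theta,X_i\rangle,\qquad z=\langle\theta,x\rangle,\qquad U_i=Z_i-z,\qquad \xi_i=(Z_i,Y_i),\qquad \bar Y_i=1+|Y_i|.$$
We drop the index for a generic copy. The target is $r(x)=m(z)$, where $m(z)=\mathbb E(Y\mid Z=z)$, and we consider all $x$ with $z\in\mathcal Z$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $x$, $h$ or $k$.

### 2.1. Almost complete convergence

A statement indexed by $n$ holds *almost completely* (a.co.) if it holds on events $\Omega_n$ with $\sum_n\mathbb P(\Omega_n^c)<\infty$. We write $V_n=O_{\rm a.co.}(a_n)$ if $|V_n|\le Ca_n$ a.co.

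### 2.2. Small-ball functions and basic quantities

For a kernel $K$ and $h>0$, set
$$G_z(h)=\mathbb P(|U|\le h),\qquad \mathbf v_i=(1,U_i/h)^\top,\qquad \mathbf S(z,h)=\sum_{i=1}^nK(U_i/h)\,\mathbf v_i\mathbf v_i^\top .$$
We use the functions
$$\psi_j(v)=v^jK(v)\quad(j=0,1,2),\qquad \psi_3(v)=(1-|v|)_+,\qquad \chi(v)=\min\{1,(2-|v|)_+\},$$
and the truncation $T_b(y)=\max\{-b,\min(y,b)\}$.

A *block* is a set of consecutive integers in $\{1,\dots,n\}$. For $f:\mathbb R^2\to\mathbb R$ and real $\ell\ge1$, write
$$\Sigma_B(f)=\sum_{i\in B}f(\xi_i),\qquad \Sigma^*_\ell(f)=\max\{|\Sigma_B(f)|:\ B\text{ a block},\ |B|\le\ell\}.$$

### 2.3. Quasi-association and dependence coefficient

All Lipschitz constants refer to the $\ell^1$ norm. Let $\Xi_i^1,\Xi_i^2,\dots$ be the coordinates of $(X_i,Y_i)$ in an orthonormal basis of $\mathcal H\times\mathbb R$. The sequence is *quasi-associated* [8, 9] if
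$$|\operatorname{Cov}(f,g)|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l\le d}|\operatorname{Cov}(\Xi_i^k,\Xi_j^l)|.\tag{2.1}$$
This is required for all $d$, all disjoint finite sets $I,J$, and all bounded Lipschitz functions $f$ of $(\Xi_i^k)_{i\in I,k\le d}$ and $g$ of $(\Xi_j^l)_{j\in J,l\le d}$. Put
$$\lambda_r=4\sum_{s\ge r}\sum_{k,l}|\operatorname{Cov}(\Xi_0^k,\Xi_s^l)|.\tag{2.2}$$
The pair $\xi_i$ is a $2$-Lipschitz function of the coordinates. Letting $d\to\infty$, we find that, whenever $\max I+r\le\min J$,
$$|\operatorname{Cov}(f(\xi_I),g(\xi_J))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\min(|I|,|J|)\,\lambda_r.\tag{2.3}$$
The upper bounds use only (2.3), with any sequence $(\lambda_r)$. The dependence condition in [14] has no cardinality factor, so it implies (2.3). Our counterexamples satisfy (2.1), with the coefficient (2.2).

### 2.4. Assumptions

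For some $\bar h\le1/16$, the following hold for all $z\in\mathcal Z$ and $0<h\le\bar h$.

**(H1) Kernel.** $K$ is even, non-negative and Lipschitz on $\mathbb R$. It vanishes outside $[-1,1]$, and $K(0)>0$.

**(H2) Non-degeneracy.** $G_z(h)>0$, and the smallest eigenvalue of $n^{-1}\mathbb E\,\mathbf S(z,h)$ is at least $cG_z(h)$.

**(H3) Small-ball exponent.** For some $\kappa\in(0,1]$, $G_z(h)\le Ch^\kappa$, and every $h$-separated subset of $\mathcal Z$ has at most $Ch^{-\kappa}$ points.

**(H4) Smoothness.** $m$ is twice continuously differentiable on the $\bar h$-neighborhood of $\mathcal Z$, where $|m''|\le m_2$.

**(H5) Moments.** $\mathbb E|Y|^\nu<\infty$ for some $\nu>2$. For some $0<\delta\le\min(1,\nu-2)$,
$$\mathbb E\big[\bar Y^{2+\delta}\mathbf 1_{\{|U|\le h\}}\big]\le CG_z(h),\qquad \sup_{r\ge1}\mathbb E\big[\bar Y_0\bar Y_r\mathbf 1_{\{|U_0|\le h,\,|U_r|\le h\}}\big]\le CG_z(h)^2.\tag{2.4}$$

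**(H6) Polynomial decay.** Inequality (2.3) holds with $\lambda_r\le Cr^{-a}$, where $a\ge1+2/\kappa$. In particular, $a\ge3$.

**Commentary on the assumptions.**

- (H2) follows from conditions (H2), (H2′) and (H4-LC) of [14]. It also allows boundary points.
- If $\mathcal Z$ is a single point, (H3) holds for some $\kappa$ by Lemma 2.1 below. Exponential decay then gives (H6) for every large $a$.
- We speak of the *density case* when $\mathcal Z$ is an interval of positive length and $Z$ has a bounded density that is bounded away from zero on $\mathcal Z$. Then (H2) and (H3) hold with $\kappa=1$, and $G_z(h)\asymp h$.
- For bounded $Y$, (2.4) is the joint small-ball condition of [14]. For unbounded $Y$, it adds local bounds on conditional moments. Remark 3.1 gives the result without them.

**Lemma 2.1.** *Assume* (H1) *and* (H2). *Then $\inf_{\mathcal Z}G_z(\bar h)>0$, and there is $\epsilon\in(0,1)$ such that, for all $z\in\mathcal Z$,*
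$$G_z(2h)\le CG_z(h)\quad(h>0),\qquad G_z(\epsilon h)\le\tfrac12G_z(h)\quad(h\le\bar h).\tag{2.5}$$
*Consequently, the bounds $G_z(h)\le Ch^\kappa$ and* (2.4) *extend to all $h>0$.*

*Proof.* Cover $\mathcal Z$ by finitely many intervals of radius $\bar h/2$ centered in $\mathcal Z$. Each has positive probability, which gives the first claim. For $h\le\bar h$ and $0<\eta<1$, the diagonal entries in (H2) give
$$cG_z(h)\le\|K\|_\infty G_z((1-\eta)h)+\eta\operatorname{Lip}(K)G_z(h),$$
$$cG_z(h)\le\|K\|_\infty\{\eta^2G_z(h)+G_z(h)-G_z(\eta h)\}.$$
Take $\eta$ small and iterate each inequality. Larger radii are covered by the first claim. ∎

**Lemma 2.2.** (Block inequalities) *Assume* (H6). *Let $f$ be bounded and $L$-Lipschitz, and let $n\ge2$, $\ell\ge1$ and $b>0$. Put $\tau=8\log n$ and*
$$\mathcal R=C\big(n^{-7}+nL^2b^{-2}\ell^{-a}\big).$$

(i) *If $f\ge0$, $\ell'\ge\ell$ and $\ell'\,\mathbb Ef(\xi)\le b$, then*
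$$\mathbb P\big(\Sigma^*_\ell(f)\le b,\ \Sigma^*_{\ell'}(f)>8\tau b\big)\le\mathcal R.$$

(ii) *If $\mathbb Ef(\xi)=0$ and $\operatorname{Var}\Sigma_B(f)\le v|B|$ for every block $B$, then*
$$\mathbb P\Big(\Sigma^*_\ell(f)\le b,\ \Big|\sum_{i=1}^nf(\xi_i)\Big|>C\big(\sqrt{nv\tau}+b\tau\big)\Big)\le\mathcal R.$$

*Proof.* **Step 1: Comparison with independent blocks.** Let $B_1<B_2<\cdots$ be blocks at mutual distance at least $\ell$. Let $D_j$ be a bounded $L$-Lipschitz function of $\xi_{B_j}$, and let the $D_j^*$ be independent with the same marginal laws. Remove one block at a time and apply (2.3) to real and imaginary parts. This gives
$$\big|\mathbb Ee^{\mathrm iu\sum D_j}-\mathbb Ee^{\mathrm iu\sum D_j^*}\big|\le Cu^2L^2\ell^{-a}\sum_j|B_j|.$$
Take a smooth nondecreasing $\Phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fourier inversion for $\Phi'$ gives $\Phi(v)=\int(e^{\mathrm iuv}-1)(\mathrm iu)^{-1}\varphi(u)\,du$ with a Schwartz function $\varphi$. Comparing the expectations of $\Phi((\cdot-y)/b)$, we obtain, for every real $y$,
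$$\mathbb P\Big(\sum D_j>y+b\Big)\le\mathbb P\Big(\sum D_j^*>y\Big)+CL^2b^{-2}\ell^{-a}\sum_j|B_j|.\tag{2.6}$$

**Step 2: Proof of (i).** Cut $\{1,\dots,n\}$ into large blocks of length $\lfloor\ell'\rfloor$, and cut each of these into small blocks of length $\lfloor\ell\rfloor$. Final blocks may be shorter. Within one large block, take the small blocks $B_j$ of one parity and put $D_j=T_b(\Sigma_{B_j}(f))$.

Since $0\le D_j\le b$, we have $\mathbb Ee^{D_j/b}\le\exp(2\mathbb ED_j/b)$. Also $\sum\mathbb ED_j\le b$, so $\mathbb P(\sum D_j^*>b\tau)\le e^{2-\tau}$. Apply (2.6) and sum over parities and large blocks. Outside an event of probability $\mathcal R$, all these sums are at most $2b\tau$. On $\{\Sigma^*_\ell(f)\le b\}$ the truncations have no effect. A block of length at most $\ell'$ meets at most two large blocks, and (i) follows.

**Step 3: Proof of (ii).** Cut $\{1,\dots,n\}$ into blocks of length $\lfloor\ell\rfloor$ and take those of one parity. Put $b'=\max(b,\sqrt{nv/\tau})$ and $D_j=T_{b'}(\Sigma_{B_j}(f))$. Then
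$$\sum_j\operatorname{Var}D_j\le nv,\qquad \sum_j|\mathbb ED_j|\le\frac1{b'}\sum_j\mathbb E\,\Sigma_{B_j}(f)^2\le\sqrt{nv\tau}.$$
By Bernstein's inequality, each of $\pm\sum D_j^*$ exceeds $C(\sqrt{nv\tau}+b\tau)$ with probability at most $e^{-\tau}$. Now apply (2.6) to both signs and both parities. ∎

## 3. Main results for the local linear method

**Definition of the estimator.** When $\mathbf S(z,h)$ is invertible, the local linear estimator is
$$\widehat r_n^{LL}(x;h)=(1,0)\,\mathbf S(z,h)^{-1}\sum_{i=1}^nK(U_i/h)\,\mathbf v_iY_i.$$
This is the estimator of [14]. The critical exponent is
$$p^*=2+\frac{a(\nu-2)}{a+\nu-1}.$$
It tends to $\nu$ as $a\to\infty$, and to $a+2$ as $\nu\to\infty$.

**Theorem 3.1.** *Assume* (H1)–(H6), *and let $2<p<p^*$. Almost completely, simultaneously for all $x$ with $z\in\mathcal Z$ and all $h\le\bar h$ with $nG_z(h)\ge n^{2/p}$, the estimator is well defined and*
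$$\big|\widehat r_n^{LL}(x;h)-r(x)\big|\le C\left(m_2h^2+\sqrt{\frac{\log n}{nG_z(h)}}+\frac{n^{2/p}}{nG_z(h)}\right).\tag{3.1}$$

When $nG_z(h)\ge n^{4/p}$, the last term is absorbed by the second, and we obtain (1.1) with $\gamma=0$. At a fixed point and under exponential decay, any $p\in(2,\nu)$ is allowed. Since the bound is simultaneous, $h$ may depend on $x$ and on the data.

**Corollary 3.1.** *In the density case, assume* (H1) *and* (H4)–(H6). *If $(a-3)(\nu-5)>12$ and $h_n\asymp(\log n/n)^{1/5}$, then*
$$\sup_{x:\,z\in\mathcal Z}\big|\widehat r_n^{LL}(x;h_n)-r(x)\big|=O_{\rm a.co.}\big((\log n/n)^{2/5}\big).\tag{3.2}$$
*For any $a\ge3$, $\nu>2$ and $2<p<\min(p^*,5)$, the choice $h_n=n^{-(p-2)/(3p)}$ gives the uniform rate $n^{-2(p-2)/(3p)}$.*

Indeed, $(a-3)(\nu-5)>12$ is equivalent to $p^*>5$, and both statements follow by substitution in (3.1).

*Proof of Theorem 3.1.* Fix $p'\in(p,p^*)$. We work on the event where Lemma 3.1 below holds with exponent $p'$ for $\psi_0,\dots,\psi_3$.

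**Step 1: The design matrix.** By Lemma 3.2, $\|\mathbf S(z,h)^{-1}\|\le C/(nG_z(h))$ for large $n$. The estimator reproduces affine functions, so
$$\widehat r_n^{LL}(x;h)-r(x)=(1,0)\,\mathbf S(z,h)^{-1}(W_0,W_1)^\top,$$
where
$$W_j=\sum_{i=1}^n\psi_j(U_i/h)\{Y_i-m(z)-m'(z)U_i\}.$$

**Step 2: Bias term.** Conditioning on $Z$ and using Taylor's formula gives $|\mathbb EW_j|\le Cm_2h^2\,nG_z(h)$.

**Step 3: Stochastic term.** The variable $W_j-\mathbb EW_j$ is a linear combination, with bounded coefficients, of three centered sums of the form (3.3) below. It is therefore at most $C(\sqrt{nG_z(h)\log n}+n^{2/p})$ in absolute value. The three steps together give (3.1). ∎

It remains to establish the two lemmas.

**Lemma 3.1.** (Uniform deviations) *Assume* (H1)–(H3), (H5) *and* (H6). *Let $2<p<p^*$, let $\psi$ be Lipschitz and vanish outside $[-1,1]$, and let $g(y)=1$ or $g(y)=y$. There is a constant $A$ such that, almost completely, for all $z\in\mathcal Z$ and $0<h\le1/8$,*
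$$\Big|\sum_{i=1}^ng(Y_i)\psi(U_i/h)-n\mathbb E[g(Y)\psi(U/h)]\Big|\le A\big(\sqrt{nG_z(h)\log n}+n^{2/p}\big).\tag{3.3}$$

The proof is given at the end of this section. Call a sample $(Z_1,\dots,Z_n)$ *$(p,A)$-regular* if (3.3) holds with $g=1$ for $\psi_0,\dots,\psi_3$ and for all these $z$ and $h$.

**Lemma 3.2.** *Assume* (H1) *and* (H2), *and fix $p$ and $A$. There is $C_0$ with the following property. For every $(p,A)$-regular sample, the eigenvalues of $\mathbf S(z,h)$ lie in $[cnG_z(h),CnG_z(h)]$ whenever $z\in\mathcal Z$, $h\le\bar h$ and $nG_z(h)\ge C_0n^{2/p}$.*

*Proof.* The claim holds for $\mathbb E\mathbf S(z,h)$ by (H1) and (H2). By (3.3), the entries of $\mathbf S-\mathbb E\mathbf S$ are an arbitrarily small multiple of $nG_z(h)$ once $C_0$ is large. ∎

For the rest of this section, we assume the hypotheses of Lemma 3.1. The next variance bound does not depend on the truncation level, and it includes the endpoint $a=1+2/\kappa$.

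**Lemma 3.3.** (Variance) *Let $z\in\mathcal Z$ and $s,\eta\in(0,1]$. Let $\Delta$ vanish outside $[z-s,z+s]$, with $|\Delta|\le\eta$ and $\operatorname{Lip}(\Delta)\le1/s$. Let $g=1$ or $g=T_M$ with $M\ge1$. Then, for every block $B$,*
$$\operatorname{Var}\sum_{i\in B}g(Y_i)\Delta(Z_i)\le C\eta\,G_z(s)\,|B|,$$
*where $C$ does not depend on $M$, $s$, $\eta$ or $\Delta$.*

*Proof.* Write
$$T_M=T_1+\sum_{\Lambda=1,2,4,\dots}\big(T_{(2\Lambda)\wedge M}-T_{\Lambda\wedge M}\big).$$
Each piece is a $1$-Lipschitz function $\phi$ with $|\phi(Y)|\le\Lambda\mathbf 1_{\{\bar Y\ge\Lambda\}}$, where we take $\Lambda=1$ for $T_1$ and for the constant function $1$. Fix one piece and put
$$V=G_z(s),\qquad\zeta_i=\phi(Y_i)\Delta(Z_i),\qquad\sigma_r=|\operatorname{Cov}(\zeta_0,\zeta_r)|.$$
By Minkowski's inequality, it suffices to prove
$$\sum_{r\ge0}\sigma_r\le C\eta V\Lambda^{-\delta/2}.\tag{3.4}$$
Applying (2.3) with $I=\{0\}$ to finite sums $\sum_r\pm f(\xi_r)$ gives, for bounded Lipschitz $f$ and $R\ge1$,
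$$\sum_{r\ge R}|\operatorname{Cov}(f(\xi_0),f(\xi_r))|\le C\operatorname{Lip}(f)^2R^{-a}.\tag{3.5}$$
Set
$$\Theta=\Lambda^{1+\delta/2},\qquad R_0=\max\big(\Lambda^{\delta/2},\,V^{-1}\Lambda^{-\delta/2}\big),\qquad R_1=\frac{\Theta}{\eta V}.$$

**Step 1: Short lags.** By (2.4), $\sigma_r\le C\eta^2V\Lambda^{-\delta}$ for all $r\ge0$, and $\sigma_r\le C\eta^2V^2$ for $r\ge1$. For either value of $R_0$, it follows that
$$\sum_{r<R_0}\sigma_r\le C\eta^2V\Lambda^{-\delta/2}.$$

**Step 2: Long lags.** By (H3) and (H6), $s^{-2}\le CV^{-2/\kappa}\le CV^{1-a}$. Hence (3.5) gives
$$\sum_{r\ge R_1}\sigma_r\le C\Lambda^2V^{1-a}(\eta V/\Theta)^a\le C\eta V\Lambda^{-1}.$$

**Step 3: Intermediate lags.** Let $R\in\{R_0,2R_0,4R_0,\dots\}$ with $R<R_1$, and put $\rho=\max(V,\Theta/R)$. We enlarge the window until its probability is of order $\rho$.

If $\rho<1$, let $s'$ be the first of $s,2s,4s,\dots$ with $G_z(s')\ge\rho$. Then $G_z(2s')\le C\rho$ by (2.5), and $s'\ge c\rho^{1/\kappa}$ by (H3). Put $F(u,y)=|\phi(y)|\chi((u-z)/s')$. If $\rho\ge1$, put $F(u,y)=|\phi(y)|$. In both cases,
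$$|\zeta_i|\le\eta F(\xi_i),\qquad \mathbb EF(\xi)\le C\rho\Lambda^{-1-\delta},\qquad \operatorname{Lip}(F)^2\le1+C\Lambda^2\rho^{1-a}.$$
We have $\sigma_r\le\eta^2\{\operatorname{Cov}(F(\xi_0),F(\xi_r))+2(\mathbb EF(\xi))^2\}$. By (3.5),
$$\begin{aligned}\sum_{R\le r<2R}\sigma_r&\le C\eta^2\big(R\rho^2\Lambda^{-2-2\delta}+R^{-a}+\Lambda^2\rho^{1-a}R^{-a}\big)\\&\le C\eta^2\big(RV^2\Lambda^{-2-2\delta}+R^{-1}\Lambda^{-\delta}\big).\end{aligned}$$
The last line uses $\rho^2\le V^2+\Theta^2/R^2$, $R\ge\Lambda^{\delta/2}$, $\rho\ge\Theta/R$ and $a\ge3$. The sum over $R$ is at most
$$C\eta^2\big(R_1V^2\Lambda^{-2-2\delta}+R_0^{-1}\Lambda^{-\delta}\big)\le C\eta V\Lambda^{-\delta/2}.$$
This proves (3.4). ∎

Now fix $p_1\in(p,p^*)$ and put
$$t=n^{2/p_1},\qquad M=t^{(a+1)/(a+\nu-1)}.$$
Then $1\le M\le t$, and a direct computation gives
$$t^2(t/M)^a=tM^{\nu-1}=t^{p^*},\qquad M^2t^{-2-a}\le t^{-p^*}.\tag{3.6}$$
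Any sequence of the form $n^{1+o(1)}t^{-p^*}$ is summable. Let $w(y)=1+\min(|y|,M)$, and define
$$\Gamma(s,\ell)=\sup_{z\in\mathcal Z}\ \max_{|B|\le\ell}\ \sum_{i\in B}w(Y_i)\mathbf 1_{\{|Z_i-z|\le s\}},$$
where $B$ ranges over blocks. Splitting blocks shows that
$$\Gamma(s,\ell')\le3(\ell'/\ell)\,\Gamma(s,\ell)\qquad(\ell'\ge\ell\ge1).\tag{3.7}$$

The next lemma is the central step. It allows blocks of length $ts^{-\kappa}$ in a window of radius $s$, whereas the deterministic bound $w\le2M$ only allows length $t/M$.

**Lemma 3.4.** (Long blocks in narrow windows) *There is a deterministic $b_n=tn^{o(1)}\ge t$ such that the event*
$$\mathcal E_n=\{\Gamma(s,ts^{-\kappa})\le b_n\ \text{ for all }0<s\le1\}$$
*holds almost completely.*

*Proof.* Let $n$ be large, and put $Q=\exp\sqrt{\log n}$ and $s_j=Q^{-j}$. Let $j_n$ be the first index with $s_{j_n}^{-\kappa}\ge n$, so that $j_n=O(\sqrt{\log n})$. Choose $C_1\ge\max(2,\mathbb E\bar Y)$ such that $\mathbb E[\bar Y\mathbf 1_{\{|U|\le4s\}}]\le C_1s^\kappa$ for all $z\in\mathcal Z$ and $s>0$. With $\tau=8\log n$, define
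$$\beta_j=C_1t(8\tau)^{j+1},\qquad \mathcal F_j=\{\Gamma(s_j,ts_j^{-\kappa})\le\beta_j\}.$$

**Step 1: No localization.** Apply Lemma 2.2(i) with $f(u,y)=w(y)$, $L=1$, $\ell=t/M$, $\ell'=t$ and $b=C_1t$. The condition $\Sigma_\ell^*(f)\le b$ always holds. By (3.6),
$$\mathbb P(\mathcal F_0^c)\le C(n^{-7}+nt^{-p^*}).$$

**Step 2: From one scale to the next.** Let $1\le j\le j_n$. For each $z'$ in a maximal $s_j$-separated subset of $\mathcal Z$, put
$$f(u,y)=w(y)\,\chi\big((u-z')/(2s_j)\big).$$
There are at most $Cs_j^{-\kappa}$ such functions, and $\operatorname{Lip}(f)\le M/s_j$. For every $z\in\mathcal Z$, one of them dominates $w(y)\mathbf 1_{\{|u-z|\le s_j\}}$.

Take $\ell=ts_{j-1}^{-\kappa}$, $\ell'=ts_j^{-\kappa}$ and $b=\beta_{j-1}$. Then $\ell'\,\mathbb Ef(\xi)\le C_1t\le b$. Since $4s_j\le s_{j-1}$, we have $\Sigma^*_\ell(f)\le b$ on $\mathcal F_{j-1}$. Lemma 2.2(i) gives
$$\begin{aligned}\mathbb P(\mathcal F_{j-1}\setminus\mathcal F_j)&\le Cs_j^{-\kappa}n^{-7}+CQ^{a\kappa}\,nM^2t^{-2-a}\,s_j^{a\kappa-\kappa-2}\\&\le CQn^{-6}+CQ^a\,nt^{-p^*},\end{aligned}$$
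because $a\kappa-\kappa-2\ge0$ by (H6).

**Step 3: Conclusion.** Summing over $j$ shows that $\bigcap_{j\le j_n}\mathcal F_j$ holds a.co. On this event, (3.7) gives $\Gamma(s,ts^{-\kappa})\le3Q\beta_{j-1}$ for $s_j<s\le s_{j-1}$. For $s\le s_{j_n}$, we have $\Gamma(s,ts^{-\kappa})\le\Gamma(s_{j_n},n)\le\beta_{j_n}$. Thus we may take $b_n=3Q\beta_{j_n}$, which is $tn^{o(1)}$. ∎

*Proof of Lemma 3.1.* **Step 1: Truncation.** By (3.6),
$$\mathbb E\sum_{i=1}^n|Y_i-T_M(Y_i)|\le CnM^{1-\nu}=Ct\cdot nt^{-p^*}.$$
This expectation is $o(t)$, and by Markov's inequality the sum is at most $t$ a.co. It therefore suffices to treat $g=1$ and $g=T_M$. In both cases $|g|\le w$.

If $h\le n^{-1/\kappa}$, the sum in (3.3) is at most $C\Gamma(n^{-1/\kappa},n)\le Cb_n$ in absolute value on $\mathcal E_n$, and its expectation is bounded. So assume $h>n^{-1/\kappa}$.

**Step 2: Chaining.** Let $s$ be the power of two in $[h,2h)$, so that $s\le1/8$. Put $q_n=\lceil\log_2n\rceil$. For $0\le q\le q_n$, let $z_q$ be a point nearest to $z$ in a fixed maximal $2^{-q}s$-separated subset of $\mathcal Z$. Let $h_q$ be the least multiple of $2^{-q}s$ that is at least $h$. Define
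$$\Psi_q(u)=\psi\big((u-z_q)/h_q\big),\qquad\Delta_0=\Psi_0,\qquad\Delta_q=\Psi_q-\Psi_{q-1}.$$
The increment $\Delta_q$ vanishes outside $[z_q-4s,z_q+4s]$, and
$$|\Delta_q|\le C2^{-q},\qquad\operatorname{Lip}(\Delta_q)\le C/s.$$

For given $(s,q)$, there are at most $C4^qs^{-\kappa}$ increments. Indeed, there are at most $C2^qs^{-\kappa}$ choices of $z_q$, at most $2^q$ choices of $h_q$, and then boundedly many choices of $(z_{q-1},h_{q-1})$. Moreover, $\Psi_{q_n}$ is uniformly within $C/n$ of $\psi((\cdot-z)/h)$. This remainder contributes at most $CM\le Ct$ to (3.3).

**Step 3: One increment.** Put
$$f(u,y)=g(y)\Delta_q(u)-\mathbb E[g(Y)\Delta_q(Z)],\qquad\ell=2^qts^{-\kappa}.$$
Then $\operatorname{Lip}(f)\le CM/s$. On $\mathcal E_n$, (3.7) gives
$$\Sigma^*_\ell(f)\le C2^{-q}\{\Gamma(4s,\ell)+\ell s^\kappa\}\le Cb_n.$$
Lemma 3.3, applied to $\Delta_q/C$, allows us to take $v=C2^{-q}G_{z_q}(4s)$ in Lemma 2.2(ii). Hence
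$$\Big|\sum_{i=1}^nf(\xi_i)\Big|\le C\Big(\sqrt{2^{-q}nG_{z_q}(4s)\log n}+b_n\log n\Big)\tag{3.8}$$
on $\mathcal E_n$, outside an event of probability at most $C\{n^{-7}+n(M/s)^2t^{-2}\ell^{-a}\}$.

**Step 4: All increments.** For given $(s,q)$, these probabilities add up to at most
$$Cn^{-4}+C\,2^{(2-a)q}s^{a\kappa-\kappa-2}\,nM^2t^{-2-a}\le C(n^{-4}+nt^{-p^*}).$$
There are $O(\log^2n)$ pairs $(s,q)$, so (3.8) holds a.co. for all increments at once. By (2.5), $G_{z_q}(4s)\le G_z(10h)\le CG_z(h)$. Summing (3.8) over $q$, we bound the left side of (3.3) by
$$C\sqrt{nG_z(h)\log n}+Cb_n\log^2n.$$
Since $p_1>p$, the last term is $o(n^{2/p})$. ∎

**Remark 3.1.** (Without local moment bounds) Fix $x$ and assume exponential decay. Replace (2.4) by the condition used in [14],
$$\sup_{r\ge1}\mathbb P(|U_0|\le h,\,|U_r|\le h)\le CG_z(h)^2.$$
Let $0<\mu<1-2/\nu$. For small $\delta$, Hölder's inequality gives (2.4) with $G_z^\mu$ in place of $G_z$. At a fixed point, the proof of Lemma 3.1 uses only (2.4), (H3), the doubling property, and the fact that $G_z$ increases to $1$. It therefore applies to $G_z^\mu$, with exponent $\kappa\mu$. For $g=1$ the original bound is still valid, as one sees by taking $Y\equiv0$. Hence (3.1) holds for every $p\in(2,\nu)$, with its second term replaced by $\sqrt{\log n/(nG_z(h)^{2-\mu})}$.

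## 4. Main result for the $k$NN local linear method

Let $H_{n,k}(x)$ be the $k$th smallest of $|U_1|,\dots,|U_n|$, and put
$$\widehat r_{n,k}^{LL}(x)=\widehat r_n^{LL}(x;H_{n,k}(x)),\qquad h_{n,k}(z)=\inf\{h>0:G_z(h)\ge k/n\}.$$
No further assumption is needed. In particular, the monotonicity of $K$ and the continuity and regular variation of $G_z$, which are required in [14], play no role.

**Theorem 4.1.** *Assume* (H1)–(H6), *and let $2<p<p^*$. There is $c_1>0$ such that, almost completely, for all $x$ with $z\in\mathcal Z$ and all $n^{2/p}\le k\le c_1n$,*
$$\big|\widehat r_{n,k}^{LL}(x)-r(x)\big|\le C\left(m_2h_{n,k}(z)^2+\sqrt{\frac{\log n}{k}}+\frac{n^{2/p}}k\right).$$
*In the density case with $(a-3)(\nu-5)>12$, the choice $k\asymp n^{4/5}(\log n)^{1/5}$ gives the rate* (3.2).

*Proof.* Fix $p'\in(p,p^*)$. By Lemma 3.1, the sample is $(p',A)$-regular a.co. for some $A$. Apply Theorem 3.1 with exponent $p'$ at $h=H_{n,k}(x)$, and use the following lemma. ∎

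**Lemma 4.1.** *Assume* (H1) *and* (H2), *and fix $2<p<p'$ and $A$. There is $c_1>0$ such that, for large $n$, every $(p',A)$-regular sample has the following property. For all $z\in\mathcal Z$ and $n^{2/p}\le k\le c_1n$, the radius $H=H_{n,k}(x)$ satisfies*
$$0<H<\bar h,\qquad ck\le nG_z(H)\le Ck,\qquad H\le Ch_{n,k}(z).$$

*Proof.* By Lemmas 2.1 and 3.2,
$$\|K\|_\infty\,\#\{i:|U_i|<\bar h\}\ge\mathbf S_{11}(z,\bar h)\ge cn.$$
Thus $H<\bar h$ if $c_1$ is small. For $H<h\le\bar h$, regularity and (2.5) give
$$k\le2\sum_{i=1}^n\psi_3\big(U_i/(2h)\big)\le C\big(nG_z(h)+n^{2/p'}\big).$$
Letting $h\downarrow H$ yields $nG_z(H)\ge ck$. Since $G_z(0)=0$ by (2.5), we have $H>0$.

Lemma 3.2 now applies at $H$. Fewer than $k$ indices satisfy $|U_i|<H$, and $K(\pm1)=0$. Hence $cnG_z(H)\le\mathbf S_{11}(z,H)\le\|K\|_\infty k$. Finally, (2.5) gives $G_z(\epsilon^jH)<k/n$ for a fixed $j$, so $\epsilon^jH\le h_{n,k}(z)$. ∎

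## 5. Sharpness of the rates

The second term of (3.1) is needed for the classical reason. Take an independent uniform design and independent standard Gaussian responses. The weights of the estimator sum to one, and with high probability at most $Cnh$ of them are nonzero. The estimator is then conditionally Gaussian with variance at least $c/(nh)$. It therefore exceeds $c\sqrt{\log n/(nh)}$ with non-summable probabilities.

We now show that the third term and the condition $a\ge3$ are sharp as well. Let $K$ satisfy (H1), let $\dim\mathcal H\ge3$, and take $\mathcal Z=[-1,1]$. Call a stationary sequence *$(a,\nu)$-admissible* if:

- it is quasi-associated, and its coefficient (2.2) is $O(r^{-a})$;
- it belongs to the density case and satisfies (H5);
- $m\equiv0$, so that $r\equiv0$ and $m_2=0$.

**Theorem 5.1.** (a) *Let $a\ge3$, $\nu>2$ and $2<p_0<p^*<p$. There is an $(a,\nu)$-admissible sequence with the following property. Whenever $n^{2/p_0}\le nh_n=o(n)$ and $n^{2/p_0}\le k_n=o(n)$, there is $c>0$ such that*
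$$\sum_n\mathbb P\Big(|\widehat r_n^{LL}(0;h_n)|\ge c\frac{n^{2/p}}{nh_n}\Big)=\infty,\qquad\sum_n\mathbb P\Big(|\widehat r_{n,k_n}^{LL}(0)|\ge c\frac{n^{2/p}}{k_n}\Big)=\infty.$$
*If $2<p_0<\nu<p$, the same conclusion holds for an i.i.d. sequence.*

(b) *Let $0<a<3$, and let $n^{\beta-1}\le h_n\le n^{-\beta}$ for some $\beta>0$. There are $\epsilon>0$ and a sequence with $|Y_i|=1$, which is $(a,\nu)$-admissible for every $\nu$, such that*
$$\limsup_n\mathbb P\Big(|\widehat r_n^{LL}(0;h_n)|\ge\frac{n^\epsilon}{\sqrt{nh_n}}\Big)>0.$$

Both examples come from one construction. Let $\omega=(\omega_{j,k})_{j\ge1,\,k\in\mathbb Z}$ be independent symmetric variables in $\{-1,0,1\}$, with $\mathbb P(\omega_{j,k}\ne0)=\pi_j$. Given integers $\ell_j\ge1$, we say that $\omega_{j,k}$ has *level* $j$ and *acts* at the times in $B_{j,k}=\{k,\dots,k+\ell_j-1\}$.

**Lemma 5.1.** *Suppose that the $\xi_i$ are square integrable and conditionally independent given $\omega$. Suppose that the conditional law of $\xi_i$ is a fixed function of $(\omega_{j,i-l})_{j\ge1,\,0\le l<\ell_j}$, and that changing one variable of level $j$ moves this law by at most $d_j$ in the Wasserstein-1 distance. If*
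$$\sum_j\pi_jd_j^2\ell_j^{a+2}<\infty,\tag{5.1}$$
*then there is a stationary quasi-associated sequence $(X_i,Y_i)$ with $\langle\theta,X_i\rangle=Z_i$ whose coefficient* (2.2) *is $O(r^{-a})$.*

*Proof.* **Step 1: A covariance bound.** Let $f$ and $g$ be bounded $1$-Lipschitz functions of $\xi_I$ and $\xi_J$, with $I$ and $J$ disjoint. Their covariance equals that of $\bar f=\mathbb E(f\mid\omega)$ and $\bar g=\mathbb E(g\mid\omega)$.

Enumerate the $\omega_{j,k}$ and expand $\bar f$ and $\bar g$ in martingale differences. Resampling $\omega_{j,k}$ changes it with probability at most $2\pi_j$, and a change moves $\bar f$ by at most $d_j|I\cap B_{j,k}|$. The corresponding martingale difference thus has $L^2$ norm at most $\sqrt{2\pi_j}\,d_j|I\cap B_{j,k}|$, and likewise for $\bar g$. Orthogonality and the Cauchy–Schwarz inequality give
$$|\operatorname{Cov}(f,g)|\le\sum_{i\in I}\sum_{i'\in J}\varrho(i-i'),\qquad\varrho(r)=2\sum_j\pi_jd_j^2(\ell_j-|r|)_+.\tag{5.2}$$
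By (5.1), $\sum_{s\ge r}\varrho(s)=O(r^{-a})$.

**Step 2: Two auxiliary coordinates.** Let $(\mathbf g_i)$ be a centered stationary Gaussian sequence in $\mathbb R^2$, independent of $(\xi_i)$, with
$$\operatorname{Cov}(\mathbf g_0,\mathbf g_r)=\varrho(r)\mathbf H\quad(r\ne0),\qquad\mathbf H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Take its variance matrix to be $1+4\sum_{r\ge1}\varrho(r)$ times the identity. The sequence exists by diagonal dominance.

We use the following identity [18]. For a centered Gaussian vector $\mathbf g$ with covariance $\mathbf C$, an independent copy $\mathbf g'$, and smooth Lipschitz $f$ and $g$,
$$\operatorname{Cov}(f(\mathbf g),g(\mathbf g))=\int_0^1\mathbb E\big[\nabla f(\mathbf g)^\top\mathbf C\,\nabla g\big(u\mathbf g+\sqrt{1-u^2}\,\mathbf g'\big)\big]\,du.$$
We have $|\mathbf a^\top\mathbf H\mathbf b|\le2$ whenever $\|\mathbf a\|_\infty,\|\mathbf b\|_\infty\le1$. After smoothing, it follows that $(\mathbf g_i)$ satisfies (5.2) with $2\varrho$. Conditioning on $(\mathbf g_i)$ then shows that $(\mathbf g_i,\xi_i)$ satisfies (5.2) with $3\varrho$.

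Choose $e_1,e_2$ so that $e_1,e_2,\theta$ are orthonormal, and put $X_i=\mathbf g_i^1e_1+\mathbf g_i^2e_2+Z_i\theta$. Order the coordinates as $\mathbf g^1,\mathbf g^2,Z,Y$, followed by zeros. For $d=1$, (2.1) follows from the Gaussian identity. For $d\ge2$, it holds because the Gaussian coordinates alone contribute $4\varrho(r)$ to the sum of absolute covariances at lag $r$. By (5.2) and truncation, the other coordinates contribute at most $4\varrho(r)$. Hence (2.2) is $O(r^{-a})$. ∎

*Proof of Theorem 5.1(a).* The example has rare runs of large responses whose indices $Z_i$ lie near $0$.

**Step 1: Construction.** For a large fixed $j_0$ and $j\ge1$, put
$$N_j=2^{2^{j+j_0}},\qquad t_j=N_j^{2/p},\qquad M_j=t_j^{(a+1)/(a+\nu-1)},$$
$$\ell_j=\lceil t_j/M_j\rceil,\qquad s_j=jt_j/N_j\le1,\qquad\pi_j=N_j^{-2},$$
and let $M_0=s_0=1$. For the i.i.d. version, take $M_j=t_j$, so that $\ell_j=1$, and read $p^*$ as $\nu$.

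Let $A_{j,i}=\operatorname{sgn}\sum_{0\le l<\ell_j}\omega_{j,i-l}$. Let $J_i$ be the largest $j$ with $A_{j,i}\neq0$, or $0$ if there is none. Then $\mathbb P(J_i=j)\le\pi_j\ell_j$ for $j\ge1$, and $\sum_j\pi_j\ell_j<1$. With independent uniform variables $E_i$ on $[-1,1]$, set
$$Z_i=s_{J_i}E_i,\qquad Y_i=\sum_jM_jA_{j,i}.$$

**Step 2: Admissibility.** Symmetry gives $m\equiv0$. We may take $d_j=3M_j$, and $\bar Y_i\le CM_{J_i}$. As in (3.6),
$$\pi_jM_j^2\ell_j^{a+2}+\pi_j\ell_jM_j^\nu\le CN_j^{-2}t_j^{p^*}.$$
This is summable because $p>p^*$. Thus (5.1) holds and $\mathbb E|Y|^\nu<\infty$. For small $\delta<p/2-1$, the bounds
$$\pi_j\ell_jM_j^{2+\delta}/s_j\le2N_j^{2(1+\delta)/p-1},\qquad\pi_j\ell_jM_j^2/s_j^2\le2j^{-2}$$
are also summable. So $\mathbb E[M_J^{2+\delta}/s_J]$ and $\mathbb E[(M_J/s_J)^2]$ are finite.

Given $\omega$, the $Z_i$ are independent with densities at most $1/(2s_{J_i})$. The density of $Z$ is therefore bounded, and it is at least $\mathbb P(J=0)/2$ on $[-1,1]$. The two expectations in (2.4) are at most $Ch\,\mathbb E[M_J^{2+\delta}/s_J]$ and, by the Cauchy–Schwarz inequality, $Ch^2\,\mathbb E[(M_J/s_J)^2]$. Hence the sequence given by Lemma 5.1 is admissible.

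**Step 3: A single run.** Let $j$ be large and $N_j\le n\le2N_j$. Consider the variables of level at least $j$ that act on $\{1,\dots,n\}$. Let $\mathcal O_n$ be the event that exactly one of them is nonzero, that it has level $j$, and that its set of times $B$ lies inside $\{1,\dots,n\}$. Then
$$\mathbb P(\mathcal O_n)\ge(n-\ell_j)\pi_j\Big(1-\sum_{j'\ge j}(n+\ell_{j'})\pi_{j'}\Big)\ge\frac1{2N_j}.$$

Let $(Z_i')_{i\le n}$ be the sample obtained by setting all these variables to zero. It is independent of $\mathcal O_n$, and it equals $(Z_i)_{i\le n}$ with probability tending to one. Fix $p'\in(p_0,p^*)$. By Lemma 3.1, for some $A$ it is $(p',A)$-regular with probability tending to one. Let $\mathcal O_n'$ be the intersection of this event with $\mathcal O_n$. Then $\mathbb P(\mathcal O_n')\ge1/(4N_j)$.

On $\mathcal O_n'$, the two samples differ in at most $\ell_j\le n^{2/p'}$ places. Hence $(Z_i)_{i\le n}$ is $(p',A')$-regular for a constant $A'$.

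**Step 4: Effect of the run.** Work on $\mathcal O_n'$, and let $h=h_n$ or $h=H_{n,k_n}(0)$. In the second case, $nh\asymp k_n$ by Lemma 4.1. By Lemma 3.2, the eigenvalues of $\mathbf S=\mathbf S(0,h)$ are of order $nh$. For $i\in B$, we have
$$|Z_i|/h\le s_j/h\le Cjn^{2/p-2/p_0}\to0.$$
The weight of $Y_i$ in the estimator is therefore
$$K(Z_i/h)\big\{(\mathbf S^{-1})_{11}+(\mathbf S^{-1})_{12}Z_i/h\big\}\ge\frac c{nh}\qquad(i\in B).$$

Now reverse the signs of all variables of level $j$. This preserves the probability measure, the $Z_i$ and the event $\mathcal O_n'$. It changes the estimator by at least $2cM_j\ell_j/(nh)\ge2ct_j/(nh)$. So, with probability at least $1/(8N_j)$, the event $\mathcal O_n'$ occurs and the estimator is at least $ct_j/(nh)$ in absolute value. Since $t_j\asymp n^{2/p}$, each range $N_j\le n\le2N_j$ contributes at least $1/8$ to each series. ∎

*Proof of Theorem 5.1(b).* Here the design is i.i.d., and the responses carry a weak but persistent local pattern.

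**Step 1: Construction.** Since $K(0)>0=K(1)$, there is $\rho\in(0,1/4)$ such that $\phi=\mathbf 1_{[\rho,2\rho]}-\mathbf 1_{[1-\rho,1]}$ satisfies $\int K\phi>0$. Note that $\int\phi=0$.

Choose $\alpha\in(0,\beta)$ with $(1+\alpha)(a+1)<4$. Choose $3\le N_1<N_2<\cdots$ so that the numbers $s_j=h_{N_j}$ satisfy $s_{j+1}<\rho s_j$. Put $\pi_j=1$, $\ell_j=\lceil s_j^{-1-\alpha}\rceil=o(N_j)$, and
$$A_{j,i}=T_1\Big(\frac1{\sqrt{\ell_j}\,\log N_j}\sum_{0\le l<\ell_j}\omega_{j,i-l}\Big).$$
Given $\omega$, let the $\xi_i$ be independent with densities
$$\frac14\Big(1+y\sum_jA_{j,i}\,\phi(|u|/s_j)\Big),\qquad(u,y)\in[-1,1]\times\{-1,1\}.$$
These are non-negative because the summands have disjoint supports.

**Step 2: Admissibility.** The $Z_i$ are i.i.d. uniform and $|Y_i|=1$, so (H5) holds. Symmetry gives $m\equiv0$. Changing one variable of level $j$ changes the conditional law by a signed measure of total variation at most $Cs_j/\sqrt{\ell_j}$. This measure is carried by the two segments $[-s_j,s_j]\times\{\pm1\}$, and it gives zero mass to each. Hence we may take $d_j=Cs_j^2/\sqrt{\ell_j}$. The series (5.1) is then at most $C\sum_js_j^{4-(1+\alpha)(a+1)}<\infty$.

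**Step 3: Size of the error.** Let $n=N_j$ and $h=s_j$, and put $W_l=\sum_{i\le n}Y_i\psi_l(Z_i/h)$ for $l=0,1$. Then $\operatorname{Var}(W_l\mid\omega)\le Cnh$. Since $\psi_1$ is odd, $\mathbb E(W_1\mid\omega)=0$. Moreover,
$$\mathbb E(W_0\mid\omega)=h\Big(\int K\phi\Big)\sum_{i=1}^nA_{j,i}+W',$$
where $W'$ is symmetric and independent of level $j$.

By Hoeffding's inequality, with probability tending to one no truncation occurs in $A_{j,1},\dots,A_{j,n}$. Without truncation, $\sum_iA_{j,i}$ is a Rademacher sum with variance at least $(n-\ell_j)\ell_j/\log^2n$. By the Paley–Zygmund inequality, its absolute value exceeds half its standard deviation with probability at least $3/16$. So, with probability at least $3/32-o(1)$,
$$|\mathbb E(W_0\mid\omega)|\ge\frac{ch\sqrt{n\ell_j}}{\log n}\ge\frac{c\sqrt{nh}\;n^{\alpha\beta/2}}{\log n}.$$

Finally, $\mathbf S(0,h)/(nh)$ converges in probability to a positive diagonal matrix. Hence $|\widehat r_n^{LL}(0;h)|\ge(c|W_0|-C|W_1|)/(nh)$ with probability tending to one. Since $W_l-\mathbb E(W_l\mid\omega)=O_{\mathbb P}(\sqrt{nh})$, the claim follows with $\epsilon=\alpha\beta/3$. ∎

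**Remark 5.1.** The region in Corollary 3.1 is exact up to its boundary. If $a<3$, part (b) gives an admissible sequence for which (3.2) fails. If $a\ge3$ and $(a-3)(\nu-5)<12$, then $p^*<5$. Increasing $\nu$ if necessary, we may assume that $5/2<p^*<5$. Part (a), with $p_0=5/2$ and $p^*<p<5$, then shows that (3.2) fails even at the single point $x=0$.

**Remark 5.2.** Take the i.i.d. version of part (a) with $\nu=3$, $p_0=5/2$, $p=4$ and $h_n=n^{-1/5}$. The density of $Z$ is even, and the hypotheses of [14, Theorem 3.1] hold with $\gamma=1/10$. The rate (1.1) is then $n^{-0.35}\sqrt{\log n}$, but the error exceeds $cn^{-0.3}$ with non-summable probabilities. That theorem therefore needs a restriction linking $\nu$, $\gamma$ and $h_n$. The truncation step in its proof treats $\sum_n(\log n)^{-2}$ as convergent. We have used no result of [14].

## 6. Discussion

In the density case with $a\ge3$, the decay exponent and the moment order affect the almost complete rate only through $p^*$. The upper bounds are uniform, while the lower bounds concern one point and one bandwidth sequence. Uniformity therefore costs no power of $n$ in the worst case.

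The sharpness statements have limits. They concern the local linear estimators with $\kappa=1$, over the quasi-associated class. They do not exclude better rates for robust estimators, or for smaller classes such as Gaussian sequences. We have not decided the boundary case $p=p^*$. As in [14], the direction $\theta$ is fixed.

## 7. Conclusions

Under quasi-association with polynomial decay, the kernel and $k$NN local linear estimators attain the rate of independent data as soon as the local sample size exceeds $n^{4/p}$ for some $p<p^*$. This holds uniformly in the evaluation point and in the smoothing parameter, and in the density case the exponent $p^*$ is optimal. For bounded responses in the density case, every $a>3$ gives the rate $(\log n/n)^{2/5}$, and no $a<3$ guarantees it at the standard bandwidth.
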